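# The Minimax Regret of Meta Optimization, with an Application to Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A meta algorithm combines the iterates of $k$ base algorithms and competes with their best fixed convex combination. For exp-concave losses, Das and Banerjee proved regret bounds of order $\sqrt{T\log k}$ and $k\log T$, both growing with a bound on the gradients. We determine the minimax regret up to a universal constant, for every compact convex feasible set, pool size, horizon, exp-concavity parameter and gradient bound, finite or not. The feasible set enters through a single measure of asymmetry, and a polynomial-time algorithm attains the rate. For portfolio selection over $n$ stocks with unrestricted price relatives we also find the leading constants. The minimax regret is $\frac{k-1}{2}\log\frac{(n-1)T}{k^2}+O(k)$ when $n\le k\le\sqrt{(n-1)T}$. It is asymptotic to $\sqrt{(n-1)T\log\frac{k^2}{(n-1)T}}$ when $k\gg\sqrt{nT}$ and this quantity is $o(T)$.

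## 1. INTRODUCTION

When many iterative methods are available for one problem, we can run them all and blend their proposals. Das and Banerjee [7] formalized this as online meta optimization. In each round, $k$ base algorithms propose points of a convex set $P$, a meta algorithm picks a point in their convex hull, and a loss is revealed. Suppose the points have $L_1$ norm at most $c$ and the gradients have $L_\infty$ norm at most $g_\infty$. Their gradient update then has regret $2cg_\infty(\sqrt{2T\log k}+\log k)$. For $\alpha$-exp-concave losses, their Newton update has regret $O(k(cg_\infty+1/\alpha)\log T)$ [7, Theorem 2]. We ask what the best possible guarantee is for exp-concave losses.

The gradient bound can be dropped if one accepts a polynomial dependence on $k$. Continuous exponential weights have regret $O((k/\alpha)\log T)$ [4, 11], and for portfolios this order is now attained by much faster methods [13, 15]. Soft-Bayes [18] has regret $O(\sqrt{kT\log k})$, or $O(\sqrt{CT\log k})$ if ratios of returns are at most $C$. Blending in the uniform portfolio over $n$ stocks, as in [12], caps $C$ and gives $O((n\log k)^{1/3}T^{2/3})$.

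For the square loss with bounded data, the optimal rate changes form at $k\approx\sqrt T$. See Tsybakov [20] for the statistical problem and Gerchinovitz and Yu [8], the closest precedent for our rate, for the online one. Statistical versions for the logarithmic loss are studied in [3, 6]. For binary outcomes, regret $\tilde O(\sqrt T)$ is known for related linear classes [14, 19].

The updates of [7] choose their weights before looking at the current iterates. So do the general methods above when they are run on the weight simplex. We use the current iterates to find a central point of their hull and move slightly toward it. This replaces the gradient bound by a geometric constant $\nu$, which is at most $n$ for portfolios and equals 2 for a Euclidean ball of any dimension.

Our main result (Theorems 1 and 2) is a formula for the minimax regret, valid up to a universal constant on every $P$ and in every range of the parameters. Without any gradient bound, the regret is at most $\alpha^{-1}\sqrt{2(\nu-1)T\log k}$. In contrast, every method that ignores the current iterates suffers linear regret on two stocks once $k\ge 3T$. For portfolio selection with large pools, our polynomial-time algorithm also has the optimal leading constant (Theorem 3).

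Section 2 gives the algorithm and the matching lower bound. Section 3 treats portfolios, and Section 4 concludes.

## 2. ONLINE META OPTIMIZATION

Let $P\subset\mathbb R^d$ be compact and convex with more than one point. Let $k\ge2$, and let $\Delta_k$ be the probability simplex. In round $t$ the meta algorithm sees $X_t=[x_{t,1}\cdots x_{t,k}]\in P^k$, picks $w_t\in\Delta_k$ and plays $x_t=X_tw_t\in\mathrm{Co}(X_t)$. It then receives a differentiable loss $\phi_t$ such that $e^{-\alpha\phi_t}$ is concave on $P$ and

$$\langle\nabla\phi_t(x),y-y'\rangle\le G\qquad\text{for all }x,y,y'\in\mathrm{Co}(X_t).\tag{1}$$

Here $G\in(0,\infty]$, and the assumptions of [7] give $G=2cg_\infty$. The regret is

$$R_T=\sum_{t=1}^T\phi_t(X_tw_t)-\min_{u\in\Delta_k}\sum_{t=1}^T\phi_t(X_tu).$$

Let $R_T^*$ be the infimum over meta algorithms of the worst-case regret. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants only.

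Call $z\in\Delta_k$ a *$\nu$-center* of $X=[x_1\cdots x_k]$ if

$$\ell(x_h)\le\nu\,\ell(Xz)\quad\text{for all $h$ and all affine $\ell$ that are nonnegative on $P$}.\tag{2}$$

For $\nu>1$ this is equivalent, by separation, to $(\nu Xz-x_h)/(\nu-1)\in P$ for all $h$. From now on, $\nu$ is the least number such that every $X\in P^k$ has a $\nu$-center. It is a relative version of the Minkowski measure of asymmetry [9].

**Lemma 1** *We have $2\le\nu\le\min\{k,\dim P+1\}$. Moreover, $\nu=\min\{n,k\}$ for $P=\Delta_n$, and $\nu=2$ for a Euclidean ball.*

PROOF. Take an affine $\ell$ with $\ell(P)=[0,1]$, and let $X$ contain a minimizer and a maximizer of $\ell$. Applying (2) to $\ell$ and $1-\ell$ gives $\nu\ge2$.

Uniform weights form a $k$-center. By the Minkowski–Radon theorem [9], a $j$-dimensional convex body with centroid $y$ contains $y+(y-x)/j$ for each of its points $x$. Applied to $\mathrm{Co}(X)$, this gives $\nu\le\dim P+1$.

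On $\Delta_n$, taking $\min\{n,k\}$ distinct vertices and the coordinate functions gives $\nu\ge\min\{n,k\}$. On the unit ball, let $y$ be the point of least norm in $\mathrm{Co}(X)$. Then $\langle y,x_h\rangle\ge\|y\|^2$, so $\|2y-x_h\|\le\|x_h\|\le1$. □

Define

$$b=\min\{\nu-1,\alpha G\},\qquad s=\min\{b,b^2\},\qquad A(m)=\sum_{j=1}^{k-1}\log\Big(1+\frac mj\Big),$$

$$\Psi=\min\Big\{T\log(1+b),\ \inf_{m>0}\Big[A(m)+T\log\Big(1+\frac{s}{2m}\Big)\Big]\Big\}.\tag{3}$$

We will prove that $\Psi\lesssim\alpha R_T^*\le\Psi$. For $s\ge1$, the two principal ranges are

$$\Psi\asymp\begin{cases}\sqrt{sT\log(1+k^2/(sT))},& s\log k\le T\le k^2/s,\\[2pt] k\log(1+sT/k^2),& T\ge k^2/s.\end{cases}$$

### 2.1 Online Envelope Updates

We begin with the tangent bound for exp-concave functions used in [11]. The affine function $\ell_t(x)=1-\alpha\langle\nabla\phi_t(x_t),x-x_t\rangle$ satisfies $\ell_t(x)\ge e^{\alpha(\phi_t(x_t)-\phi_t(x))}>0$ on $P$. Put $r_{t,h}=\ell_t(x_{t,h})$ and $L_t(u)=\sum_{\tau\le t}\log\langle r_\tau,u\rangle$. Then

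$$\langle r_t,w_t\rangle=1,\qquad \alpha R_T\le\max_{u\in\Delta_k}L_T(u).\tag{4}$$

For $v\in(0,\infty)^k$ write $D(u\|v)=\sum_hu_h\log(u_h/v_h)$. Given $m>0$, define the entropic envelope

$$\Phi_t(v)=\max_{u\in\Delta_k}\{L_t(u)-mD(u\|v)\},$$

and let $u_{t+1}(v)$ be the maximizer. Algorithm 1 applies Cover's averaging [4] to $\Phi_t$ instead of $L_t$, and then blends in a center. The blending generalizes the uniform mixing of [12]. We require $m\ge\min\{1,b\}/2$ and set

$$\gamma=\frac{\nu}{2m+\nu-1}\ \text{ if }\nu-1\le\alpha G,\qquad\gamma=0\ \text{ otherwise}.$$

In the first case $m\ge1/2$, so $\gamma\le1$.

---

**Algorithm 1** Online Envelope Update (OEU) for Meta Optimization

1. Fix $m$ and $\beta\in\{1,\frac12\}$. Let $\pi$ be the law of $k$ independent $\mathrm{Gamma}(\beta,1)$ variables.
2. For $t=1,\dots,T$, perform steps 3–6.
3. Compute $\bar u_t=\mathbb E_{v\sim\pi_t}u_t(v)$, where $\pi_t(dv)\propto e^{\Phi_{t-1}(v)}\pi(dv)$.
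4. Receive $X_t$ and find a $\nu$-center $z_t$ of it.
5. Play $X_tw_t$, where $w_t=(1-\gamma)\bar u_t+\gamma z_t$.
6. Receive $\phi_t$ and form $r_t$.

---

We use a standard fact. Let $F$ be concave and continuously differentiable on $\Delta_k$, and let $u^*$ maximize $F(u)-mD(u\|v)$. Then $u^*>0$, because the entropy has infinite slope at the boundary. First-order optimality gives

$$F(u)-mD(u\|v)\le F(u^*)-mD(u^*\|v)-mD(u\|u^*).\tag{5}$$

The next lemma bounds the gain from one round. Its right side is the logarithm of an affine function of $w$, which allows us to average it.

**Lemma 2** *Let $r\in(0,\infty)^k$ have largest entry $M$ and smallest entry $M_0$, and put $\theta=1-M_0/M$. Define $f_r(a)=a+\theta(M-a)/(2m)$. For all $u,w\in\Delta_k$ with $w>0$,*

$$\log\langle r,u\rangle-mD(u\|w)\le\log f_r(\langle r,w\rangle).$$

PROOF. Put $a=\langle r,w\rangle$, $p=\langle r,u\rangle$ and $y=\theta(M-a)/(2m)$. We may assume $p>a$, and then $M_0<a<M$. Map each index $h$ to a Bernoulli variable with mean $(r_h-M_0)/(M-M_0)$. Data processing and the integral form of the binary relative entropy give

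$$D(u\|w)\ge\int_a^p\frac{p-x}{(x-M_0)(M-x)}\,dx .$$

On this interval, $x-M_0\le\theta x$, $M-x\le M-a$ and $(p-x)/x\ge\log(p/x)$. Hence

$$mD(u\|w)\ge\frac1{2y}\int_a^p\log\frac px\,dx\ge\frac1{2y}\int_a^{a+2y}\log\frac px\,dx\ge\log\frac p{a+y}.$$

The second inequality holds because the upper limit $p$ maximizes the integral. The third is Jensen's inequality. □

**Lemma 3** *Whichever vector $\bar u_t\in\Delta_k$ is used in step 5, we have $f_{r_t}(\langle r_t,\bar u_t\rangle)\le1+s/(2m)$.*

PROOF. Put $a=\langle r_t,\bar u_t\rangle$. Suppose $\nu-1\le\alpha G$, so that $s=\nu-1$. By (2), $M\le\nu\langle r_t,z_t\rangle$. Since $\theta\le1$,

$$f_{r_t}(a)\le\frac{(2m-1)a+\nu\langle r_t,z_t\rangle}{2m}=\frac{2m+\nu-1}{2m}\langle r_t,w_t\rangle=1+\frac s{2m}.$$

Otherwise $b=\alpha G$ and $a=1$, and (1) gives $M-M_0\le b$. Since $M_0\le1\le M$, we get $M-a\le b$ and $\theta\le\min\{1,b\}$. □

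**Theorem 1** *With $\beta=1$, Algorithm 1 satisfies*

$$\alpha R_T\le A(m)+T\log\Big(1+\frac s{2m}\Big).\tag{6}$$

*With $\beta=\frac12$ and $m\ge k$, the same bound holds with $A(m)$ replaced by $\frac{k-1}2\log\frac mk+O(k)$. Moreover, $\alpha R_T^*\le\Psi$.*

PROOF. Let $V\sim\pi$ and $Z_t=\mathbb E\,e^{\Phi_t(V)}$. By (5) with $F=L_{t-1}$, followed by Lemma 2,

$$\Phi_t(v)-\Phi_{t-1}(v)\le\max_u\{\log\langle r_t,u\rangle-mD(u\|u_t(v))\}\le\log f_{r_t}(\langle r_t,u_t(v)\rangle).$$

Exponentiate and average over $\pi_t$. As $f_{r_t}$ is affine, Lemma 3 gives $Z_t\le(1+\frac s{2m})Z_{t-1}$.

We have $\Phi_0(v)=m\log\sum_hv_h$, so $Z_0=\Gamma(m+\beta k)/\Gamma(\beta k)$. Also $Z_T\ge e^{L_T(u)}\,\mathbb E\,e^{-mD(u\|V)}$ for every $u$. Therefore

$$L_T(u)\le\log\frac{\Gamma(m+\beta k)}{\Gamma(\beta k)}-\log\mathbb E\,e^{-mD(u\|V)}+T\log\Big(1+\frac s{2m}\Big).\tag{7}$$

Let $\beta=1$. The weighted geometric mean $e^{-D(u\|V)}$ is at least $\min_{h:u_h>0}V_h/u_h$, and this minimum is a standard exponential variable. So the expectation in (7) is at least $\Gamma(m+1)$. Since $A(m)=\log\frac{\Gamma(m+k)}{\Gamma(k)\Gamma(m+1)}$, (6) follows from (4).

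Let $\beta=\frac12$, the choice made in [5]. By Stirling's formula, $\Gamma(x+\frac12)\gtrsim x^xe^{-x}$ for $x\ge0$. Thus

$$\mathbb E\,e^{-mD(u\|V)}=\prod_h\frac{\Gamma(mu_h+\frac12)}{\Gamma(\frac12)\,u_h^{mu_h}}\ge m^me^{-m-O(k)}.$$

By Stirling's formula again, the first two terms of (7) sum to at most $m\log(1+\frac k{2m})+\frac{k-1}2\log(1+\frac{2m}k)+O(k)$. This proves the second claim.

Finally, playing $w_t=z_t$ in every round gives $r_{t,h}\le1+b$ by (1) and (2), so $\alpha R_T\le T\log(1+b)$. For $m<\min\{1,b\}/2$ we have $s/(2m)>b$, so these values of $m$ do not affect (3). □

Only $\min\{1,b\}/2\le m\le\max\{1,sT\}$ is ever needed, since the right side of (6) increases beyond this range. The next result implements step 3 by sampling, as [16] did for universal portfolios.

**Proposition 1** *Let $\beta=1$ and $\delta\in(0,1)$. Algorithm 1 has a randomized implementation that satisfies (6) in expectation, up to an additive $\delta$. Each round uses one gradient, one center, and a number of real operations polynomial in $d,k,T,m,1/m$ and $1/\delta$.*

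PROOF. Suppose step 5 uses an estimate $\hat u_t\in\Delta_k$ of $\bar u_t$. Then $M-M_0\le2m+\nu$, because $M\le\nu/\gamma$ if $\gamma>0$ and $M-M_0\le b$ otherwise. Applying Lemma 3 to $\hat u_t$ gives

$$Z_t/Z_{t-1}\le1+\frac s{2m}+\Big(1+\frac1{2m}\Big)(2m+\nu)\|\hat u_t-\bar u_t\|_1 .$$

So an inverse-polynomial expected error suffices. We obtain it by averaging $u_t(v)$ over polynomially many approximate samples from $\pi_t$.

The log-density of $\pi_t$ is $\Phi_{t-1}(v)-\sum_hv_h$ up to a constant. It is concave because $D$ is jointly convex. Since $\Phi_{t-1}$ is nondecreasing in each coordinate, $\pi_t(v_h\le\varepsilon)\le\varepsilon$. Since $\Phi_{t-1}(\lambda v)=\Phi_{t-1}(v)+m\log\lambda$, the sum $\sum_hv_h$ has law $\mathrm{Gamma}(m+k,1)$. Hence the cube $[\varepsilon,(m+k)/\varepsilon]^k$ has mass at least $1-(k+1)\varepsilon$. On this cube the log-density is $(1+m/\varepsilon)$-Lipschitz in each coordinate.

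The grid walk of Applegate and Kannan [1] samples a density with concave Lipschitz logarithm on a cube, within total variation $\varepsilon$, in time polynomial in the dimension, the side length, the Lipschitz constant and $1/\varepsilon$. The values $\Phi_{t-1}(v)$ and $u_t(v)$ come from an explicit $m$-strongly concave program, which the ellipsoid method solves to any inverse-polynomial accuracy $\varepsilon'$. Such an error changes each step of the walk with probability $O(\varepsilon')$. □

Finding a center is a linear program when $P$ is given by linear inequalities. In general, any upper bound on $\nu$ may be used in its place. If $z$ is a $\nu$-center, all points of $\frac12z+\frac12\Delta_k$ are $2\nu$-centers. The ellipsoid method therefore finds a $2\nu$-center with polynomially many calls to a separation oracle for $P$. Using $2\nu$ multiplies $\Psi$ by at most 3.

A cheaper variant omits the averaging.

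**Corollary 1** *Replace step 3 by the implicit exponentiated gradient step of [12]: let $\bar u_1$ be uniform and $\bar u_{t+1}=\arg\max_u\{\log\langle r_t,u\rangle-mD(u\|\bar u_t)\}$. Take $m=\sqrt{sT/(2\log k)}$, and play $w_t=z_t$ instead if $m<\min\{1,b\}/2$. Then*

$$R_T\le\alpha^{-1}\sqrt{2sT\log k}\le\min\big\{G,\ \alpha^{-1}\sqrt{\nu-1}\big\}\sqrt{2T\log k}.$$

PROOF. By (5) and Lemmas 2 and 3, $\log\langle r_t,u\rangle\le\frac s{2m}+mD(u\|\bar u_t)-mD(u\|\bar u_{t+1})$. Summing gives $\alpha R_T\le\frac{sT}{2m}+m\log k$. In the exceptional case, $\alpha R_T\le bT\le\frac{sT}{2m}$. □

This update is $\bar u_{t+1,h}\propto\bar u_{t,h}e^{\eta r_{t,h}}$, where $\eta$ solves the monotone scalar equation $m\eta\langle r_t,\bar u_{t+1}\rangle=1$. Each bisection step for $\eta$ costs $O(k)$.

### 2.2 Matching Lower Bounds

We first show that every feasible set contains a noisy betting game whose size is governed by $b$. Put

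$$N=\max\{2,\lfloor b/64\rfloor\},\qquad\epsilon=\min\{1,b\}/4 .$$

Then $N\le k$, $b\le128N$ and $N\epsilon^2\asymp s$.

**Lemma 4** *There are points $y_1,\dots,y_N\in P$ and affine functions $\ell_1,\dots,\ell_N$, positive on $P$, with the following properties. Each loss $-\alpha^{-1}\log\ell_i$ satisfies (1) on the hull of the points. The matrix $W_{ij}=\ell_i(y_j)$ has column sums 1 and row sums at most 2. Its entries satisfy $W_{ij}\ge\frac1{2N}$, $W_{ii}\ge\frac14$, and $W_{ii}-W_{ij}\ge\epsilon$ for $j\ne i$.*

PROOF. For (1), it suffices that $\max\ell_i/\min\ell_i\le1+b$ on the hull.

If $b<128$, then $N=2$. Take an affine $\xi$ with $\xi(P)=[-1,1]$ and points with $\xi(y_1)=1$ and $\xi(y_2)=-1$. The functions $(1\pm\epsilon\xi)/2$ have all the stated properties.

Let $b\ge128$, and choose $X$ with no $(\nu/2)$-center. For each $w\in\Delta_k$ there is an affine $\ell\ge0$ on $P$ with $\max_h\ell(x_h)=1$ and $\ell(Xw)<2/\nu$. By compactness, finitely many such functions suffice for all $w$. By the minimax theorem, some distribution on them has $\mathbb E\,\ell(x_h)\le2/\nu$ for every $h$.

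Draw $\tilde\ell_1,\dots,\tilde\ell_{2N}$ independently from this distribution, and let $y_i$ be the first column of $X$ with $\tilde\ell_i(y_i)=1$. Then

$$\mathbb E\sum_i\sum_{j\ne i}\big(\tilde\ell_i(y_j)+\tilde\ell_j(y_i)\big)\le\frac{16N^2}\nu\le\frac N4 .$$

So for some draw, at least $N$ indices $i$ have inner sum at most $1/4$. Keep $N$ of them.

The map $a\mapsto\big(1-\sum_{i\ne j}a_i\tilde\ell_i(y_j)\big)_j$ is a contraction of $[\frac34,1]^N$. Its fixed point satisfies $\sum_ia_i\tilde\ell_i(y_j)=1$ for every $j$. Set $\ell_i=\frac12a_i\tilde\ell_i+\frac1{2N}$. The column sums are 1, the row sums are at most $9/8$, and $W_{ii}-W_{ij}\ge9/32$. The ratio on the hull is at most $N+1\le1+b$. □

The adversaries below propose only the points $y_j$ and use the losses $-\alpha^{-1}\log\ell_{I_t}$. We call $I_t$ the outcome and $\ell_{I_t}(x)$ the return of $x$. All sequences are drawn in advance, so the bounds also apply to randomized algorithms.

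**Lemma 5** *Let $U,U'$ be independent and identically distributed in $\{u\in\Delta_k:\|u\|_\infty\le1/g\}$, and put $\lambda=T\epsilon^2\min\{N,g\}/48$. Then*

$$\alpha R_T^*\ge-\log\mathbb E\,e^{-\lambda\|U-U'\|_2^2}.$$

PROOF. Let $x_{t,h}=y_{J_{t,h}}$, with all $J_{t,h}$ independent and uniform. Given $U=u$, draw $I_t$ from $p_u(i)=\sum_hu_hW_{iJ_{t,h}}$. Let $P_u$ be the resulting law of $Y=(J_t,I_t)_{t\le T}$.

A deterministic meta algorithm defines a law $Q$ by using $w_t$ in place of $u$ in round $t$. Its regret against $u$ is $\alpha^{-1}\log(P_u(Y)/Q(Y))$. We use the affinity bound of Haussler and Opper [10], and include its proof. With $f(y)=\mathbb E\sqrt{P_{U'}(y)}$,

$$\log\frac{P_U(Y)}{Q(Y)}=-\log\frac{Q(Y)}{f(Y)\sqrt{P_U(Y)}}-\log\frac{f(Y)}{\sqrt{P_U(Y)}}.$$

The first fraction on the right has mean 1. The second has mean $\mathbb E\,\rho(U,U')^T$, where $\rho(u,u')=\mathbb E_J\sum_i\sqrt{p_u(i)p_{u'}(i)}$. Jensen's inequality gives $\alpha R_T^*\ge-\log\mathbb E\,\rho(U,U')^T$.

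It remains to bound $\rho$. Fix $u\ne u'$, and put $B_i=p_u(i)-p_{u'}(i)$ and $S_i=p_u(i)+p_{u'}(i)$. For fixed $i$, the variables $W_{iJ_h}\in[0,1]$ are independent with mean at most $2/N$. Their variance is

$$N^{-2}\sum_{j<j'}(W_{ij}-W_{ij'})^2\ge\epsilon^2/(2N),$$

and their third central moment is at most their variance. Expanding in centered variables, and using $\sum_h(u_h-u'_h)=0$, we get

$$\mathbb EB_i^2\ge\frac{\epsilon^2\|u-u'\|_2^2}{2N},\qquad\mathbb E[B_i^2S_i]\le\Big(\frac4N+\frac2g\Big)\mathbb EB_i^2 .$$

By Cauchy–Schwarz, $\mathbb E[B_i^2/S_i]\ge(\mathbb EB_i^2)^2/\mathbb E[B_i^2S_i]\ge\frac16\min\{N,g\}\,\mathbb EB_i^2$. Hence

$$1-\rho(u,u')\ge\frac14\sum_i\mathbb E\frac{B_i^2}{S_i}\ge\frac\lambda T\|u-u'\|_2^2 .\qquad\square$$

**Lemma 6** *The following bounds hold.*

*(a) For integers $1\le g\le k/2$, we have $\alpha R_T^*\gtrsim\min\{g\log(k/g),\ T\epsilon^2\min\{N,g\}/g\}$.*

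*(b) $\alpha R_T^*\ge\frac{k-1}2\log(sT/k^2)-O(k)$.*

*(c) $\alpha R_T^*\gtrsim\min\{\epsilon T,\ \epsilon\sqrt{T\log k},\ \log k\}$.*

*(d) Let $2\le\kappa\le N$ be an integer and $g=\lfloor N/\kappa\rfloor$. If $g\kappa^{\lceil T/g\rceil}\le k$, then $\alpha R_T^*\ge T(e^{-1}\log(\kappa/2)-\log4)$.*

PROOF. (a) Form $g$ disjoint groups of $q=\lfloor k/g\rfloor\ge2$ indices. Let $U$ put weight $1/g$ on an independent uniform member of each group. Lemma 5 gives the bound $g\,\psi(2\lambda/g^2)$, where

$$\psi(x)=-\log\big(1/q+(1-1/q)e^{-x}\big).$$

This function is concave and increasing, with $\psi(0)=0$ and $\psi(\log q)=\log\frac{q^2}{2q-1}\ge\frac13\log q$. Thus $\psi(x)\ge\frac13\min\{x,\log q\}$. Finally, $\log q\ge\frac12\log(k/g)$.

(b) Let $U_h=(1+\omega_h-\omega_{h-1})/k$, where $\omega_0=\omega_k=0$ and the other $\omega_h$ are independent and uniform on $[0,1]$. Lemma 5 applies with $g=k/2$, and then $\lambda\asymp sT$. The first $k-1$ coordinates of $U$ have joint density at most $k^{k-1}$. A Gaussian integral gives $\mathbb E\,e^{-\lambda\|U-U'\|_2^2}\le(2k/\sqrt\lambda)^{k-1}$.

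(c) Use the two functions $(1\pm\epsilon'\xi)/2$ from the proof of Lemma 4, which are admissible for every $b$ when $\epsilon'\le\epsilon$. Choose the signs independently and uniformly. By Jensen's inequality, the meta algorithm's expected log-return is at most $\log\frac12$ per round.

Split the rounds into $j=\min\{T,\lfloor\log_2k\rfloor\}$ blocks of length at least $T/(2j)$. Let the pool contain all $2^j$ patterns $\xi=\pm1$ that are constant on blocks. By Khintchine's inequality, a sum of $l$ random signs has mean absolute value at least $\sqrt{l/2}$. So the best pattern has expected inner product at least $\frac12\sqrt{Tj}$ with the signs. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac14$,

$$\alpha R_T^*\ge\tfrac12\epsilon'\sqrt{Tj}-\epsilon'^2T .$$

Taking $\epsilon'=\min\{\epsilon,\frac14\sqrt{j/T}\}$ gives at least $\min\{\frac14\epsilon\sqrt{Tj},\frac j{16}\}$, which implies (c).

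(d) Form $g$ disjoint cells of $\kappa$ outcomes, and draw the outcomes independently and uniformly from their union. The meta algorithm's expected log-return is at most $\log\frac1{g\kappa}\le\log\frac2N$ per round.

Split the rounds into $\lceil T/g\rceil$ blocks of length at most $g$. For each cell, the pool contains every sequence of points $y_j$ that is constant on blocks and has its indices in that cell. This uses at most $k$ base algorithms.

In hindsight, choose for each cell a sequence that matches, in every block, the first outcome falling in that cell. Give each chosen sequence weight $1/g$. This combination always has return at least $\frac1{2N}$. Its return is at least $\frac1{4g}\ge\frac\kappa{4N}$ whenever the outcome is the first of its cell in its block. In each round this has probability at least $(1-1/g)^{g-1}\ge1/e$. Subtracting the two expected log-returns proves (d). □

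We can now prove the main result.

**Theorem 2** *There is a universal constant $c_0>0$ such that, for every $P$, $k\ge2$, $T\ge1$, $\alpha>0$ and $G\in(0,\infty]$,*

$$c_0\Psi\le\alpha R_T^*\le\Psi .$$

*If $sT\ge k^2$, then more precisely*

$$\alpha R_T^*=\frac{k-1}2\log\frac{sT}{k^2}+O(k).\tag{8}$$

PROOF. The upper bound is Theorem 1. For (8), combine Lemma 6(b) with Theorem 1 for $\beta=\frac12$ and $m=sT/k$.

For the general lower bound, let $m$ be the unique solution of $A(m)=T\log(1+\frac s{2m})$, and let $H$ be the common value. Then $\Psi\le2H$ and $H\le\frac{sT}{2m}$. Comparison with an integral gives $A(x)\le x\log(1+k/x)+k\log(1+x/k)$. In particular,

$$A(x)\le k+k\log(1+x/k),\qquad A(x)\le x\log(2ek/x)\ \text{ for }x\le k.\tag{9}$$

Put $K=e^{24}$. There are four cases.

*Case 1: $m\ge k/2$.* Here $H\ge(k-1)\log\frac32$, so $m\lesssim sT/k$ and $sT\gtrsim k^2$. By (9), $H\lesssim k+k\log(1+sT/k^2)$. Lemma 6(a) with $g=\lfloor k/2\rfloor$ gives $\alpha R_T^*\gtrsim\min\{k,sT/k\}\gtrsim k$. Together with Lemma 6(b), this yields $\alpha R_T^*\gtrsim H$.

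*Case 2: $1\le m<k/2$ and $N\le Km$.* Apply Lemma 6(a) with $g=\lfloor m\rfloor$. The first term of the minimum is $\gtrsim H$ by (9). The second is $\gtrsim T\epsilon^2N/m\asymp sT/m\ge H$.

*Case 3: $m<1$ and $N\le K$.* Now $b\lesssim\epsilon$ and $s\lesssim\epsilon^2$. From $H=A(m)\le m\log(ek)$ and $H\le\frac{sT}{2m}$ we get $H\lesssim\min\{\log k,\epsilon\sqrt{T\log k}\}$. Also $\Psi\le bT\lesssim\epsilon T$. Lemma 6(c) applies.

*Case 4: $m<k/2$ and $N>K\mu$, where $\mu=\max\{1,m\}$.* Put $\chi=N/\mu>K$. Here $64N\le s=b\le\min\{128N,k\}$. We have $\Psi\le2T\log(1+128\chi)$, using $\Psi\le2H$ if $m\ge1$ and $\Psi\le T\log(1+b)$ otherwise. By (9),

$$T\log\chi\le H\le A(\mu)\le\mu\big(\log(k/N)+\log(2e\chi)\big).$$

Take $\kappa=\lfloor\sqrt\chi\rfloor$ and $g=\lfloor N/\kappa\rfloor\ge\mu\sqrt\chi/2$. Since $k/N\ge64$,

$$\frac Tg\log\kappa\le\frac{\log(k/N)+\log(2e\chi)}{\sqrt\chi}\le\log\frac kN .$$

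Hence $g\kappa^{\lceil T/g\rceil}\le N\kappa^{T/g}\le k$. Lemma 6(d) gives $\alpha R_T^*\ge T(\frac16\log\chi-2)\ge\frac T{12}\log\chi\gtrsim\Psi$. □

## 3. META OPTIMIZATION FOR PORTFOLIO SELECTION

Consider $n\ge2$ stocks. The base algorithms propose portfolios in $P=\Delta_n$. The loss is $\phi_t(x)=-\log\langle q_t,x\rangle$, where $q_t\in(0,\infty)^n$ contains the price relatives of day $t$. Let $\bar u\in(1,\infty]$ bound the ratio between any two price relatives. In this section, $R_T^*$ is the minimax regret in log-wealth over such markets. The bounds of [7] are of order $\bar u\sqrt{T\log k}$ and $k\bar u\log T$.

**Corollary 2** *Theorems 1 and 2 and Corollary 1 hold for portfolio selection with $\alpha=1$ and*

$$b=\min\{n,k,\bar u\}-1 .$$

PROOF. The losses are 1-exp-concave and satisfy (1) with $G=\bar u-1$. Lemma 1 gives $\nu=\min\{n,k\}$, and the upper bounds follow.

For the lower bounds, we realize Lemma 4 by a market. Let $y_j$ be the $j$-th vertex of $\Delta_n$. Use $\xi(x)=x(1)-x(2)$ if $b<128$, and $\ell_i(x)=\frac12x(i)+\frac1{2N}$ otherwise. Each $\ell_i$ is the return of the market whose price relatives are the values of $\ell_i$ at the vertices. Their ratios are at most $1+b\le\bar u$. □

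**Using the current iterates is necessary.** Suppose $w_t$ is chosen before $X_t$ is seen, and take two stocks with price relatives $(1,\delta)$. Each day, one uniformly random base algorithm holds the first stock and all others hold the second. The meta algorithm's expected log-return is at most $\log(1/k+\delta)$ per day. The uniform combination of the at most $T$ winners has return at least $1/T$ every day.

Letting $\delta\to0$ shows that the worst-case regret is at least $T\log(k/T)$. This applies to both updates of [7], and to the algorithms of [4, 11, 13, 15, 18] when they treat the base algorithms as assets. On the same markets, Corollary 2 gives regret at most $\sqrt{2T\log k}$.

**The leading constant for large pools.** Equation (8) gives the leading constant when $k\ll\sqrt{sT}$. For the opposite range we adapt the random-experts argument of [2, Section 3.7].

We need Kolmogorov's converse exponential inequality [17, Lemma 8.1]. For each $\eta>0$ there are $z_0,\delta_0>0$ with the following property. If $S$ is a sum of independent centered variables bounded by 1 in absolute value, $\mathrm{Var}\,S=v^2$, and $z_0\le z\le\delta_0v$, then $\Pr(S\ge zv)\ge e^{-(1+\eta)z^2/2}$.

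**Theorem 3** *Let $\bar u=\infty$, $\sigma=n-1$ and $\Lambda=\log(k/\sqrt{\sigma T})$. Along any sequence of triples $(n,k,T)$ with $\Lambda\to\infty$ and $\sigma\Lambda/T\to0$,*

$$R_T^*=(1+o(1))\sqrt{2\sigma T\Lambda}.$$

*The polynomial-time implementation of Algorithm 1 attains this value in expectation.*

PROOF. The hypotheses imply $n\ll\sqrt{\sigma T}\ll k$, so eventually $s=\sigma$. Take $m=\sqrt{\sigma T/(2\Lambda)}$, which eventually lies in $[1,k]$. By (6) and (9),

$$R_T\le m\big(\Lambda+\log(2e\sqrt{2\Lambda})\big)+\frac{\sigma T}{2m}=(1+o(1))\sqrt{2\sigma T\Lambda}.$$

Proposition 1 gives the implementation.

For the lower bound, draw independent uniform winners $I_t$ and put $q_t(i)=\mathbf 1\{i=I_t\}+\frac1{nT}$. Any algorithm has expected log-wealth at most $1-T\log n$.

Reserve $n$ base algorithms, one holding each stock. Each of the others holds an independent uniformly random stock every day. Their indicators of holding the winner are independent Bernoulli variables with mean $1/n$.

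Fix $\eta\in(0,1)$ and put $\zeta=(1-\eta)\sqrt{2\sigma\Lambda/T}$, which tends to 0. Call an unreserved base algorithm *lucky* if it holds the winner on at least $(1+\zeta)T/n$ days. Apply Kolmogorov's inequality with $v^2=\sigma T/n^2$ and $z=(1-\eta)\sqrt{2\Lambda}$. Here $z\to\infty$ and $z^2/v^2\le8\sigma\Lambda/T\to0$. So the probability of being lucky is eventually at least $e^{-(1-\eta)\Lambda}$.

The number of lucky algorithms is therefore binomial with mean at least $\frac12e^{\eta\Lambda}\sqrt{\sigma T}$. With probability $1-o(1)$ it is at least $g=\lceil\sqrt{\sigma T}\rceil$. In that event, compare with the uniform combination of the first $g$ lucky algorithms and the $n$ reserved ones. Otherwise use only the reserved ones, whose uniform combination returns at least $1/n$ daily.

Condition on a set of lucky algorithms of size at least $g$. Their indicator sequences are independent, identically distributed and exchangeable in time. Thus the number $Y$ of the chosen $g$ that hold the winner on a given day is $\mathrm{Binomial}(g,p)$, with $p\ge(1+\zeta)/n$. The comparator's return is at least $(Y+1)/(g+n)$. Since $\mathbb E\frac1{Y+1}\le\frac1{(g+1)p}$, Jensen's inequality gives

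$$\mathbb E\log\frac{Y+1}{g+n}\ge\log\frac{(g+1)p}{g+n}\ge-\log n+\log(1+\zeta)-\frac\sigma g .$$

Consequently,

$$R_T^*\ge(1-o(1))\,T\log(1+\zeta)-\sqrt{\sigma T}-1=(1-\eta-o(1))\sqrt{2\sigma T\Lambda}.$$

Letting $\eta\to0$ completes the proof. □

For example, with a fixed number $n$ of stocks and $k=T$ base algorithms, the minimax regret is asymptotic to $\sqrt{(n-1)T\log T}$.

## 4. CONCLUSIONS

For exp-concave losses, the minimax regret of meta optimization is $\Psi/\alpha$ up to a universal constant. The feasible set and the gradient bound enter only through $\min\{\nu-1,\alpha G\}$. For portfolios, this means that only the smallest of the number of stocks, the pool size and the price ratio plays the role that the price ratio plays in [7].

The results are theoretical, and we have not run experiments. The algorithms are tuned using $T$, $\alpha$, $\nu$ and $G$, and we made no attempt to optimize $c_0$. The constant $\frac12$ in (8) uses the prior with $\beta=\frac12$, for which we do not have a polynomial-time implementation. It remains open whether the full rate $\Psi$ can be attained at the per-round cost of Corollary 1.

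## 5. REFERENCES

[1] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.

[2] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[3] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

[4] T. Cover. Universal portfolios. *Mathematical Finance*, 1:1–29, 1991.

[5] T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42(2):348–363, 1996.

[6] A. Dalalyan and M. Sebbar. Optimal Kullback-Leibler aggregation in mixture density estimation by maximum likelihood. arXiv:1701.05009, 2017.

[7] P. Das and A. Banerjee. Meta optimization and its application to portfolio selection. *KDD*, 2011.

[8] S. Gerchinovitz and J. Y. Yu. Adaptive and optimal online linear regression on $\ell^1$-balls. arXiv:1105.4042, 2011.

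[9] B. Grünbaum. Measures of symmetry for convex sets. *Proceedings of Symposia in Pure Mathematics*, 7:233–270, 1963.

[10] D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 25(6):2451–2492, 1997.

[11] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[12] D. Helmbold, R. Schapire, Y. Singer, and M. Warmuth. On-line portfolio selection using multiplicative updates. *Mathematical Finance*, 8(4):325–347, 1998.

[13] R. Jézéquel, D. Ostrovskii, and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

[14] Z. Jia, Y. Polyanskiy, and A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. *COLT*, 2025.

[15] V. Jouanne, M. L. Santoni, and M. L. Scullin. Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058, 2026.

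[16] A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. *Journal of Machine Learning Research*, 3:423–440, 2002.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[18] L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017. arXiv:1901.02230.

[19] A. Rakhlin and K. Sridharan. Sequential probability assignment with binary alphabets and large classes of experts. arXiv:1501.07340, 2015.

[20] A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
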